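# Convexity Does Not Help under Large Relative Bias: Optimal Lower Bounds for Greedy Block-Coordinate and Stochastic Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a gradient oracle has a relative bias, stochastic gradient descent is usually analyzed through a descent inequality that makes no use of convexity. The resulting bounds are much worse than those for convex problems with unbiased gradients. We show that for large bias no algorithm can do better.

We first consider the oracle that reports the $s$ largest of $n$ partial derivatives, up to a fixed relative tolerance. For this oracle, greedy block-coordinate descent is optimal up to a constant whenever the condition number $Q$ is polynomial in $n/s$. In particular, it cannot be accelerated. For general oracles with relative bias $\kappa$, fixed-step stochastic gradient descent is optimal up to a factor $Q^{O(\sqrt{1-\kappa^2})}$, and hence up to a universal constant when $1-\kappa^2\le 1/\log^2Q$. These statements hold jointly in the accuracy, the bias, and the absolute and relative variances, and they apply to all randomized algorithms. In these regimes, a convex problem needs order $\epsilon^{-3}$ samples for a small optimality gap and order $\epsilon^{-4}$ samples for a small gradient.

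## 1 Introduction

Many gradient approximations have an error proportional to the gradient itself. Berahas, Cao and Scheinberg [1] describe them by an oracle with relative bias $\kappa<1$, absolute variance $\sigma_c^2$ and relative variance $\sigma_v^2$. In several of their examples $\kappa$ is close to one. Keeping the $s$ largest partial derivatives, for instance, gives $1-\kappa^2=s/n$.

**What is the question?** The review [1] points out a gap between two analyses of stochastic gradient descent (SGD) on convex functions. The telescoping argument gives complexity $\epsilon^{-2}$ but does not tolerate relative bias. The argument based on the Kurdyka–Łojasiewicz (KL) condition tolerates every $\kappa<1$ but gives only $\epsilon^{-3}$. We ask whether any algorithm can have both advantages.

To state the benchmark, put $\gamma=\sqrt{1-\kappa^2}$ and

$$
U=U(Q,\delta)=\frac{Q}{\gamma^2}\left(1+\frac{\sigma_v^2}{\gamma^2}+\frac{\sigma_c^2}{\gamma^2\delta^2}\right). \tag{1.1}
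$$

The three SGD bounds in [1] are all $O(U)$, with $(Q,\delta)$ as in Table 1. The third also contains the logarithm of the required reduction in the gap.

| Problem | $Q$ | $\delta$ | $\sigma_c$-term of $U$ | $\sigma_c$-term for convex $\phi$ without bias |
|---|---|---|---|---|
| (P1) gradient norm $\le\epsilon$, initial gap $\le\Delta$ | $L\Delta/\epsilon^2$ | $\epsilon$ | $\dfrac{L\Delta\sigma_c^2}{\gamma^4\epsilon^4}$ | $\tilde O(\sigma_c^2/\epsilon^2)$ [4] |
| (P2) gap $\le\epsilon$, level set of radius $D$ | $LD^2/\epsilon$ | $\epsilon/D$ | $\dfrac{LD^4\sigma_c^2}{\gamma^4\epsilon^3}$ | $O(\sigma_c^2D^2/\epsilon^2)$ [5] |
| (P3) gap $\le\epsilon$, strong convexity $\mu$ | $L/\mu$ | $\sqrt{\mu\epsilon}$ | $\dfrac{L\sigma_c^2}{\gamma^4\mu^2\epsilon}$ | $O(\sigma_c^2/(\mu\epsilon))$ [6] |

*Table 1: The three problems. Our lower bounds for all three use strongly convex functions.*

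**Earlier work.** Ajalloeian and Stich [2] proved the corresponding upper bounds for smooth and Polyak–Łojasiewicz functions. Lower bounds for unbiased oracles are known for nonconvex functions [3] and for gradient-dominated functions [7]. The last column of Table 1 shows that the $\epsilon^{-4}$ and $\epsilon^{-3}$ rates cannot be forced by convex functions and unbiased oracles.

The closest result is due to Vasin and Gasnikov [8]. For noise-free oracles and methods satisfying the linear-span condition, they obtain a lower bound of order

$$
\left(\frac{1+\kappa}{1-\kappa}\,Q\right)^{\pi/(2\pi-2\arcsin\kappa)} .
$$

For small $\gamma$, this already gives the first term of (1.1) for those methods. Their instances are quadratics whose dimension exceeds the number of queries. They do not give the noise terms, and their oracle is not a block-coordinate oracle. Recent noise-free upper bounds appear in [9].

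Randomized coordinate descent can be accelerated [10, 11]. The accelerated greedy methods with guarantees in [12, 13] use an additional random direction at each step, while the purely greedy method of [12] is analyzed only under an extra assumption. The standard analysis of greedy coordinate descent tolerates a multiplicative error in the selection rule [14]. We show that no accelerated guarantee can tolerate a fixed relative error in the selection and in the reported values.

We use several standard tools: maxima with ordered offsets [15], smoothing by infimal convolution [16], random rotations [17], and Bernoulli masking of new information [3]. The new ingredients are two tree-structured functions. They have large gradient components that stay hidden for many queries, while each informative part of an answer is small.

**Scope limitation.** The algorithm receives only the oracle's output. Function values and error feedback provide other information and are outside this model. Our block-coordinate theorem needs a positive tolerance, so the exact Gauss–Southwell rule remains open. For fixed $\kappa$ and $Q\to\infty$, a factor $Q^{O(\gamma)}$ remains between our upper and lower bounds.

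**Organization and key results.** Section 2 defines the oracles and reduces (P1)–(P3) to one notion of hard instance. Section 3 proves the block-coordinate lower bound, Theorem 3.4, which holds even in polylogarithmic dimension. Section 4 proves the general lower bound, Theorem 4.2. Section 5 collects the resulting complexity bounds.

## 2 Assumptions

We minimize a convex function $\phi:\mathbb R^n\to\mathbb R$ starting from the origin. We write $x^*$ for a minimizer and $\phi^*=\phi(x^*)$.

**Assumption 2.1 (Smoothness).** The gradient of $\phi$ is $L$-Lipschitz continuous.

In (P2) we also assume that $\phi(x)\le\phi(0)$ implies $\|x-x^*\|\le D$. The first oracle is Oracle S-1.2 of [1] without absolute bias.

**Oracle S (Stochastic oracle with relative bias).** Given $x$, the oracle returns a random vector $g$ whose mean $\bar g$ satisfies $\|\bar g-\nabla\phi(x)\|\le\kappa\|\nabla\phi(x)\|$, and

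$$
\mathbb E\|g-\bar g\|^2\le\sigma_c^2+\sigma_v^2\|\nabla\phi(x)\|^2. \tag{2.1}
$$

**Oracle GS (Gauss–Southwell oracle with tolerance $\eta\in(0,\frac12]$).** Given $x$, the oracle returns a random vector $g$ satisfying (2.1). Its mean $\bar g$ is supported on a set $S$ of $s$ coordinates, with

$$
\min_{j\in S}|\partial_j\phi(x)|\ge(1-\eta)\max_{j\notin S}|\partial_j\phi(x)|,
\qquad
|\bar g_j-\partial_j\phi(x)|\le\eta|\partial_j\phi(x)|\quad(j\in S).
$$

The first inequality gives $\sum_{j\in S}(\partial_j\phi)^2\ge(1-\eta)^2(s/n)\|\nabla\phi\|^2$. Thus Oracle GS is a case of Oracle S with

$$
\gamma^2=(1-\eta^2)(1-\eta)^2\frac sn\ge\frac{3s}{16n}. \tag{2.2}
$$

For this oracle we evaluate $U$ at $\gamma^2=s/n$. Both oracles include the deterministic case $\sigma_c=\sigma_v=0$.

An algorithm is any randomized rule that chooses queries from previous answers. Its output is counted as a query. The oracles we construct have no memory: the distribution of an answer depends only on the query.

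**Proposition 2.2 (Upper bounds).** With Oracle S, fixed-step SGD reaches the target of (P1) and (P2) after $O(U)$ iterations in expectation. The same holds for (P3) if the initial gap is $O(\epsilon)$.

*Proof.* We use the following result from [1, Section 4]. If $\phi$ is $L$-smooth, the initial gap is at most $\Delta$, and the step size satisfies

$$
\alpha\le\frac1L\min\left\{1,\frac{\gamma^2}{2\sigma_v^2},\frac{\gamma^2\delta^2}{4\sigma_c^2}\right\},
$$

then the expected time to reach $\|\nabla\phi\|\le\delta$ is at most $8\Delta/(\alpha\gamma^2\delta^2)$. This covers (P1) and (P3).

For (P2), let $\Delta_0=\phi(0)-\phi^*$. Convexity along the segment from $x^*$ to $x$ gives, for every $x$,

$$
\|\nabla\phi(x)\|\ge\min\{\phi(x)-\phi^*,\Delta_0\}/D.
$$

Take the largest permitted step size for $\delta=\epsilon/D$. If $2^i\epsilon<\Delta_0$, the expected time to pass from a gap at most $2^{i+1}\epsilon$ to a gap at most $2^i\epsilon$ is then at most $16D^2/(\alpha\gamma^22^i\epsilon)$. Summing over $i\ge0$ proves the claim. ∎

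**Definition 2.3.** A random pair of a function $\phi$ and an oracle is *$(Q,\delta,N)$-hard with constant $C_0$* if the following hold.

1. The function is always $L$-smooth and $(L/Q)$-strongly convex, with $\phi(0)-\phi^*\le C_0Q\delta^2/L$.
2. For every algorithm, with probability at least $3/4$, each of the first $\lfloor N\rfloor$ queries satisfies
$$
\|\nabla\phi(x)\|>\delta,\qquad \phi(x)-\phi^*>\frac{Q\delta^2}{C_0L}. \tag{2.3}
$$

Such a pair gives a lower bound $\Omega(N)$ for each problem in Table 1, through these choices:

- For (P1), take $Q=L\Delta/(C_0\epsilon^2)$ and $\delta=\epsilon$.
- For (P2), take $Q=LD^2/(2C_0^2\epsilon)$ and $\delta^2=2C_0^3\epsilon^2/D^2$. Strong convexity bounds the squared radius of the initial level set by $2C_0Q^2\delta^2/L^2=D^2$.
- For (P3), take $Q=L/\mu$ and $\delta^2=C_0\mu\epsilon$. The initial gap is then at most $C_0^2\epsilon$.

These values agree with Table 1 up to factors depending only on $C_0$.

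**Notation and conventions.** Unless stated otherwise, $c$ and $C$ are positive universal constants. Rescaling the argument and the values of $\phi$ preserves $Q$, $\kappa$, $\sigma_v$ and $\sigma_c/\delta$. We may therefore take $L=2$ and choose $\delta$ freely, keeping $\sigma_c/\delta$ fixed.

For a convex Lipschitz function $f$, let $\tilde f(x)=\min_y\{f(y)+\frac12\|x-y\|^2\}$ be its Moreau envelope. It is convex and $1$-smooth, and

$$
\inf f\le\tilde f\le f,\qquad \nabla\tilde f(x)\in\partial f\big(x-\nabla\tilde f(x)\big). \tag{2.4}
$$

Both constructions add $\frac\mu2\|x\|^2$ to such an envelope, with $\mu=2/Q\le1$. This gives the required smoothness and strong convexity.

## 3 Greedy Block-Coordinate Oracles

In this section we hide random signs at the nodes of a tree. To read one group of signs at a node, the algorithm must first solve the instance stored at the corresponding child. Using those signs activates the next child, which places a fresh instance in the same coordinates. All relevant partial derivatives have magnitude close to one, so the tolerance lets the oracle choose among them.

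### 3.1 The objective function

Put $d=n/s$. We assume, for a sufficiently large $C$, that

$$
\min\{Q,d\}\ge(C/\eta)^{16},\qquad d\ge C\left(1+\frac{\log U}{s}\right)^2\log^2Q. \tag{3.1}
$$

Define

$$
\beta=\frac\eta8,\qquad J=\left\lceil\frac{4\log Q}{\log d}\right\rceil,\qquad m=\max\{16s,\lceil128\log U\rceil\},
$$

$$
K=\left\lfloor\frac{\beta}{128}\left(\frac{\beta Q}{32}\right)^{1/J}\right\rfloor,\qquad K'=2\left\lfloor\frac{n}{2(J+1)m}\right\rfloor .
$$

Since $\min\{Q,d^{1/8}\}\le Q^{1/J}\le d^{1/4}$, condition (3.1) gives

$$
1\le K\le K',\qquad K'm\ge\frac{n}{2(J+1)},\qquad (c\eta)^{J+1}Q\le K^J\le Q. \tag{3.2}
$$

Set $r_J=\beta Q/2$ and $r_{\ell-1}=\beta r_\ell/(128K)$. Then $r_0\ge16$ and $\mu r_J=\beta$.

Let $K_J=K'$ and $K_\ell=K$ for $\ell<J$. Split $x$ into blocks $x_{[0]},\dots,x_{[J]}$, where block $\ell$ has $K_\ell m$ coordinates, and a remainder $x_{\rm rest}$. For $\ell\ge1$, divide block $\ell$ into $K_\ell$ groups of $m$ coordinates.

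Take a tree of height $J$ in which a node $v$ of height $\ell\ge1$ has children $v_1,\dots,v_{K_\ell}$. Every node $v$ of height $\ell\ge0$ carries a vector $b_v$ of independent uniform signs, indexed by block $\ell$. For $\ell\ge1$, its restriction to group $k$ is called the *string* $(v,k)$. Define

$$
z_{v,k}(x)=\sum_{j\in\text{group }k}\big(|x_j|-|x_j-r_\ell b_{v,j}|\big)-\frac{r_\ell m}{2}.
$$

At a leaf, put $f_v(x)=\|x_{[0]}-r_0b_v\|_1$. At a node of height $\ell\ge1$, put

$$
f_v(x)=\|x_{[\ell]}-r_\ell b_v\|_1+\max_{1\le i\le K_\ell}\Big\{\beta\sum_{k<i}z_{v,k}(x)+f_{v_i}(x)\Big\}. \tag{3.3}
$$

Finally, let $f=f_{\rm root}+\|x_{\rm rest}\|_1$ and $\phi=\tilde f+\frac\mu2\|\cdot\|^2$.

Expanding (3.3) shows that $f$ is a maximum of separable functions, one for each leaf. Apart from constants, each coordinate term has one of the forms

$$
|x_j|,\qquad |x_j-r_\ell b_{v,j}|,\qquad (1-\beta)|x_j-r_\ell b_{v,j}|+\beta|x_j|. \tag{3.4}
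$$

Hence $f$ is convex, and its subgradients have entries in $[-1,1]$. Since $|z_{v,k}|\le3r_\ell m/2$, induction on the height also gives

$$
\Big|f_v(x)-\sum_{i\le\ell}\|x_{[i]}\|_1\Big|\le4K_\ell mr_\ell. \tag{3.5}
$$

Fix a query $x$ and a node $v$ of height $\ell$. We use three terms:

- A coordinate $j$ of block $\ell$ is *open* for $v$ if $b_{v,j}x_j<r_\ell-1$.
- A string is *complete* if it has fewer than $s$ open coordinates.
- The string $(v,k)$ is *untouched* if $z_{v,k}(x)\le-r_\ell m/4$.

**Lemma 3.1.** Consider a string $(v,k)$ of height $\ell$. Write $r=r_\ell$ and let $\|x'-x\|_\infty\le1$.

1. If the string is complete at $x$, then $z_{v,k}(x')\ge rm/8$.
2. If it is untouched at $x$, then $z_{v,k}(x')\le-rm/8$, and at least $m/6$ of its coordinates satisfy $b_{v,j}x_j<3r/4$. In particular, it is not complete.
3. If $x$ is independent of the string, the string is untouched with probability at least $1-e^{-m/32}$.

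*Proof.* The summands of $z_{v,k}$ are $h(b_{v,j}x_j)$, where $h(t)=\max\{-r,\min\{2t-r,r\}\}$. This function is $2$-Lipschitz.

If $j$ is not open, then $h(b_{v,j}x'_j)\ge r-4\ge3r/4$. Since $s\le m/16$, a complete string has

$$
z_{v,k}(x')\ge rm\left(\frac{15}{16}\cdot\frac34-\frac1{16}-\frac12\right)\ge\frac{rm}8.
$$

An untouched string has $z_{v,k}(x')\le-rm/4+2m\le-rm/8$. If a fraction $t$ of its coordinates satisfy $b_{v,j}x_j<3r/4$, then $(1-t)/2-t\le1/4$. Thus $t\ge1/6$.

For random signs, the summands are independent, lie in $[-r,r]$, and have nonpositive mean. The last claim is Hoeffding's inequality. ∎

**Lemma 3.2.** We have $\phi(0)-\phi^*\le8K'mr_J$. If at least $K'/2$ strings of the root are untouched at $x$, then

$$
\|\nabla\phi(x)\|^2\ge\frac{K'm}{48},\qquad \phi(x)-\phi^*\ge\frac{K'mr_J}{192}.
$$

*Proof.* The first claim follows from (2.4) and (3.5).

Write $b=b_{\rm root}$. By Lemma 3.1, at least $K'm/12$ coordinates of block $J$ satisfy $b_jx_j<3r_J/4$. By (2.4) and (3.4), every point $y$ with $b_jy_j<7r_J/8$ satisfies

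$$
-b_j\partial_j\phi(y)\ge1-2\beta-\mu r_J\ge\tfrac12.
$$

This proves the gradient bound. Moving all these coordinates by $b_jr_J/8$ proves the gap bound. ∎

We fix the scale by $\delta^2=K'm/49$. Lemma 3.2 then gives the initial gap bound of Definition 2.3 with $C_0=C/\eta$. It also gives (2.3) whenever half of the root's strings are untouched.

### 3.2 The oracle

The following procedure either fails or returns $s$ open coordinates together with their signs.

**Algorithm 1: Search$(v)$ at the query $x$.**

1. If $v$ is a leaf, return its first $s$ open coordinates. Fail if there are fewer than $s$.
2. Otherwise, let $i$ be the first string of $v$ that is not complete. Fail if there is none.
3. If all strings $(v,k)$ with $k\ge i$ are untouched, call Search$(v_i)$. If that call succeeds, return its result.
4. Return the first $s$ open coordinates of the string $(v,i)$.

If Search(root) fails, the oracle returns the exact $s$ largest partial derivatives, without noise. Otherwise, let $F=\{j:|x_j|>2r_J\}$, and build $S$ and $\bar g$ in two steps:

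- Include the $\min\{s,|F|\}$ elements of $F$ with the largest $|x_j|$, and set $\bar g_j=\operatorname{sign}(x_j)+\mu x_j$.
- Fill the remaining places with the first coordinates returned by the search that are outside $F$. Set $\bar g_j=-b_j$, where $b_j$ is the returned sign.

To add noise, define $p\in(0,1]$ by

$$
\frac1p=1+\frac{\sigma_c^2+\sigma_v^2\delta^2}{s}.
$$

If $\|\nabla\phi(x)\|>\delta$, multiply the entries of $\bar g$ outside $F$ by $\xi/p$, where $\xi$ is a fresh Bernoulli$(p)$ variable. Otherwise return $\bar g$.

**Lemma 3.3.** For every choice of signs, this is an instance of Oracle GS.

*Proof.* When noise is present, its variance is at most $s(1/p-1)$. This gives (2.1).

Let $x'=x-\nabla\tilde f(x)$, so that $\|x'-x\|_\infty\le1$. We claim that whenever Search$(v)$ is called, every leaf whose function attains the maximum $f(x')$ lies below $v$.

This is clear at the root. Suppose that Search$(v)$, at height $\ell$, calls Search$(v_i)$. By Lemma 3.1, the term $\beta\sum_{k<i}z_{v,k}(x')$ exceeds the corresponding term for every other index by at least $\beta r_\ell m/8$. By (3.5), the functions of two children differ by at most $8Kmr_{\ell-1}=\beta r_\ell m/16$. So $i$ is the unique maximizer in (3.3) at $x'$, which proves the claim.

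A coordinate $j$ returned at $v$ has $b_jx'_j<r_\ell$. The claim, (2.4) and (3.4) therefore give $-b_j\partial_j\tilde f(x)\in[1-2\beta,1]$. If $j\notin F$, then $|\mu x_j|\le2\beta$, and so

$$
-b_j\partial_j\phi(x)\in[1-4\beta,1+2\beta].
$$

Every coordinate outside $F$ has $|\partial_j\phi(x)|\le1+2\beta$. For $j\in F$, all terms in (3.4) have slope $\operatorname{sign}(x_j)$ at $x'_j$. Hence $\partial_j\phi(x)=\operatorname{sign}(x_j)+\mu x_j$, whose magnitude exceeds $1+2\beta$.

Both requirements of Oracle GS now follow from $1-4\beta\ge(1-\eta)(1+2\beta)$ and $4\beta\le\eta(1-4\beta)$. ∎

### 3.3 Complexity analysis

**Theorem 3.4.** Suppose that (3.1) holds. There is a random function on $\mathbb R^n$ with an instance of Oracle GS that is $(Q,\delta,N)$-hard with constant $C/\eta$, where

$$
N=(c\eta)^{J+1}\,\frac ns\,Q\left(1+\frac ns\sigma_v^2+\frac ns\frac{\sigma_c^2}{\delta^2}\right),
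\qquad J=\left\lceil\frac{4\log Q}{\log(n/s)}\right\rceil .
$$

*Proof.* We compare the oracle with a simulator that exposes the signs gradually.

*Order of exposure.* The list of a leaf consists of its $Km$ signs in coordinate order. The list of any other node $v$ consists of the list of $v_1$, the string $(v,1)$, the list of $v_2$, the string $(v,2)$, and so on.

The simulator maintains an exposed prefix of the root's list. Leaf signs are exposed one at a time. A string is exposed as soon as everything before it is exposed. The first leaf with an unexposed sign is the *current leaf*.

*Simulated answers.* At each query, the simulator presumes that every unexposed string is untouched, and hence not complete, and that $\|\nabla\phi(x)\|>\delta$. If it discovers that a presumption is false, it may answer arbitrarily. If $\xi=0$, the answer depends only on $x$, and nothing is exposed.

Suppose that $\xi=1$. Consider an ancestor $v$ of the current leaf, and let $v_{i^*}$ be the child leading to that leaf. The strings $(v,k)$ with $k\ge i^*$ are unexposed, so Step 2 of the search selects some $i\le i^*$. If $i<i^*$, the result is determined by exposed signs. If $i=i^*$, the search descends to $v_{i^*}$.

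Thus new signs are needed only if the search reaches the current leaf. There the simulator exposes signs until it has found $s$ open coordinates or has exhausted the leaf. If the leaf's search fails, the parent returns coordinates from the string immediately following that leaf, which has just been exposed.

Each fresh leaf sign gives an open coordinate with probability at least $1/2$. The conditional expected number of leaf signs exposed by one query is therefore at most $2sp$. Given the simulated history, all unexposed signs remain independent and uniform.

*Counting.* The first $K'/2$ subtrees of the root contain $B=K'K^Jm/2$ leaf signs. Take $N\le\min\{U,B/(16sp)\}$. By Markov's inequality, the probability of exposing $B$ leaf signs within $N$ queries is at most $1/8$. We stop the simulation if this happens.

There are at most $JK'K^J\le JdQ\le U^2$ strings. By Lemma 3.1, the probability that some query touches a string that is unexposed at that time is at most

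$$
U^3e^{-m/32}\le\frac1U\le\frac18.
$$

Outside these two events, at least $K'/2$ strings of the root are untouched at every query. Lemma 3.2 gives (2.3). The simulator's presumptions are then all true, so its answers coincide with those of the oracle.

Finally, (3.2) gives

$$
\frac B{16s}\ge\frac{dK^J}{64(J+1)},\qquad
\frac1p\ge\frac{1+d\sigma_v^2+d\sigma_c^2/\delta^2}{98(J+1)}.
$$

After decreasing $c$, these imply $B/(16sp)\ge(c\eta)^{J+1}U$. ∎

**Discussion.** For fixed $\eta$, the factor $(c\eta)^{J+1}$ is a constant when $Q$ is polynomial in $n/s$. In general it is at least a constant times $Q^{-O(1/\log(n/s))}$. For $s=1$, condition (3.1) permits $n=O(\log^4U)$. Thus a nearly linear dependence on $Q$ is unavoidable even in polylogarithmic dimension.

## 4 Stochastic Oracles with General Relative Bias

Theorem 3.4 requires $\gamma$ to decrease as $Q$ grows. We now allow a fixed $\gamma$, and also enlarge the range in which SGD is optimal up to a constant. The function is a maximum of affine pieces indexed by the leaves of a binary tree. The oracle hides the coordinate of each node until its last leaf has been reached. A Hardy-type inequality shows that the relative bias permits this.

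### 4.1 The objective function

Assume that $Q\ge C$ and $Q^{-1/4}\le\gamma\le1/256$. Put $a=32\gamma\le1/8$. Let $J$ be the largest integer with $400\cdot2^J\le Qe^{-2aJ}/a^2$, and set $T=2^J$ and $W=e^{-aJ}/a$. Then $J\ge1$ and

$$
400\,T\le QW^2\le1030\,T. \tag{4.1}
$$

For $0\le\ell\le J$, define positive weights by

$$
\omega_\ell^2=\frac{e^{-2a\ell}}{(\ell+1)^{-2}+a},\qquad
\rho_\ell^2=W^22^{(\ell-J)/2},\qquad
w_\ell^2=\omega_\ell^2+\rho_\ell^2.
$$

Since $\omega_\ell^2\le e^{-2a\ell}/a=aW^2e^{2a(J-\ell)}$, geometric sums give

$$
\sum_\ell\rho_\ell^2\le4W^2,\qquad
\sum_\ell\omega_\ell^22^{\ell-J}\le W^2,\qquad
\sum_\ell w_\ell^22^{\ell-J}\le3W^2. \tag{4.2}
$$

By (4.1) and $W\le Q^{1/4}$, we also have $\rho_\ell^2\le2^{\ell/2}$ for large $Q$. Define

$$
\theta_\ell=1+\sum_{i<\ell}\theta_i+\sum_{i\le\ell}w_i^2.
$$

Then $\theta_\ell=2^\ell(1+\sum_{i\le\ell}2^{-i}w_i^2)\le17\cdot2^\ell$, because $w_i^2\le(i+1)^2+2^{i/2}$.

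Put $e_\ell=2\mu\theta_\ell/w_\ell^2$. Using $w_\ell\ge\rho_\ell$ and (4.1), we get $e_\ell\le\frac{68}{400}2^{(\ell-J)/2}$. Hence

$$
\sum_{i<\ell}e_i\le\tfrac12\,2^{(\ell-J)/2}. \tag{4.3}
$$

Index the coordinates of $\mathbb R^M$, $M=2T-1$, by the nodes of a complete binary tree of height $J$. Number the leaves $1,\dots,T$ from left to right, and regard a leaf as its own ancestor of height $0$.

For a leaf $t$, let $A_t\in\mathbb R^M$ have entry $w_\ell$ at the ancestor of $t$ of height $\ell$, and zero elsewhere. Let $o_t$ be the sum of $\theta_\ell$ over the heights $\ell<J$ at which this ancestor is a right child. Define

$$
f(x)=\max_{1\le t\le T}\{\langle A_t,x\rangle-o_t\}.
$$

Let $R_k$ be the set of nodes all of whose leaves are at most $k$.

**Lemma 4.1.** Let $0\le k<T$, let $x$ be supported on $R_k$, and put $h=\nabla\tilde f(x)+\mu x$. Let $V$ be the norm of the restriction of $h$ to $R_k$ and the leaf $k+1$. Let $H$ be the norm of the remaining part. Then

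$$
H^2\le\frac{V^2}{8\gamma^2},\qquad\text{and consequently}\qquad H\le(1-2\gamma^2)\|h\|.
$$

*Proof.* Write $t^*=k+1$, $u=\nabla\tilde f(x)$ and $x'=x-u$. By (2.4), $u=\sum_t\pi_tA_t$ for a probability vector $\pi$ supported on the pieces that are maximal at $x'$. At a node of height $i$, the entry of $u$ lies in $[0,w_i]$. Outside $R_k$ we have $x'=-u$.

*Step 1: later leaves are inactive.* Let $t>t^*$, and let $\ell$ be the greatest height at which the ancestors of $t$ and $t^*$ differ. All their ancestors lie outside $R_k$. Thus

$$
\langle A_t-A_{t^*},x'\rangle\le\sum_{i\le\ell}w_i^2<\theta_\ell-\sum_{i<\ell}\theta_i\le o_t-o_{t^*},
$$

and so $\pi_t=0$.

*Step 2: the quadratic term cancels little of the visible gradient.* If the ancestor of $t^*$ of height $\ell$ is a right child, let $\mathcal T_\ell$ be the subtree of its left sibling. Otherwise let $\mathcal T_\ell$ be empty. These subtrees partition $R_k$. Let $q_\ell$ be the total $\pi$-weight of the leaves of $\mathcal T_\ell$.

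Suppose that $q_\ell>0$, and let $t\in\mathcal T_\ell$ have $\pi_t>0$. Comparing its piece with that of $t^*$ at $x'$, and using $x\ge x'$, gives

$$
\langle A_t|_{\mathcal T_\ell},x\rangle\ge-\sum_{i\le\ell}w_i^2-\sum_{i\le\ell}\theta_i\ge-2\theta_\ell.
$$

Thus $u_\ell=u|_{\mathcal T_\ell}$ satisfies $\langle u_\ell,x\rangle\ge-2\theta_\ell q_\ell$. Also $\|u_\ell\|\ge w_\ell q_\ell$, from its entry at the root of $\mathcal T_\ell$. Therefore

$$
\|h|_{\mathcal T_\ell}\|\ge\frac{\langle u_\ell,u_\ell+\mu x\rangle}{\|u_\ell\|}\ge w_\ell(q_\ell-e_\ell).
$$

Put $y_0=\pi_{t^*}+(q_0-e_0)_+$ and $y_\ell=(q_\ell-e_\ell)_+$ for $1\le\ell<J$. Since $h$ has entry $w_0\pi_{t^*}$ at the leaf $t^*$,

$$
Y^2:=\sum_{\ell<J}\omega_\ell^2y_\ell^2\le2V^2. \tag{4.4}
$$

*Step 3: the hidden gradient.* By Step 1, the remaining entries of $h$ lie on the proper ancestors of $t^*$. Hence

$$
H^2=\sum_{\ell=1}^Jw_\ell^2P_\ell^2,\qquad P_\ell=\pi_{t^*}+\sum_{i<\ell}q_i.
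$$

Let $Z_\ell=\sum_{i<\ell}y_i$. By (4.3), $P_\ell\le Z_\ell+\frac12 2^{(\ell-J)/2}$. The Cauchy–Schwarz inequality and $\sum_{i<\ell}((i+1)^{-2}+a)e^{ai}\le3e^{a\ell}$ give

$$
Z_\ell^2\le3e^{a\ell}\sum_{i<\ell}\omega_i^2y_i^2e^{ai}. \tag{4.5}
$$

Since $P_J=1$, we have $Z_J\ge1/2$. So (4.5) with $\ell=J$ implies $W^2\le12Y^2/a^2$. Summing (4.5) with weights $\omega_\ell^2\le e^{-2a\ell}/a$ gives

$$
\sum_\ell\omega_\ell^2Z_\ell^2\le\frac3a\sum_i\omega_i^2y_i^2\sum_{\ell>i}e^{-a(\ell-i)}\le\frac{3Y^2}{a^2}.
$$

Combining these estimates with (4.2), (4.4) and $P_\ell\le1$, we obtain

$$
H^2\le4W^2+\frac{6Y^2}{a^2}+\frac{W^2}2\le\frac{120V^2}{a^2}\le\frac{V^2}{8\gamma^2}.
$$

Finally, $\|h\|^2=H^2+V^2$, so $H^2\le\|h\|^2/(1+8\gamma^2)\le(1-2\gamma^2)^2\|h\|^2$. ∎

### 4.2 The oracle and its complexity

**Theorem 4.2.** Let $Q\ge C$ and $0<\gamma\le1/256$. In a sufficiently large dimension, there is a random function with an instance of Oracle S that is $(Q,\delta,N)$-hard with a universal constant, where

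$$
N=c\,Q^{-300\gamma}\,\frac Q{\gamma^2}\left(1+\frac{\sigma_v^2}{\gamma^2}+\frac{\sigma_c^2}{\gamma^2\delta^2}\right).
$$

*Proof.* Suppose first that $\gamma<Q^{-1/4}$. Apply Theorem 3.4 with $\eta=1/2$, $s=\lceil\log U\rceil$ and $n=s\lfloor3/(16\gamma^2)\rfloor$. For large $Q$, condition (3.1) holds and the height of that tree is bounded. The result then follows from (2.2).

We may now use the construction of Section 4.1. Let $\Omega\in\mathbb R^{n\times M}$ be a uniformly random matrix with orthonormal columns $\Omega_v$, and put

$$
\phi(X)=\tilde f(\Omega^TX)+\frac\mu2\|X\|^2.
$$

Let $G=\|A_t\|\ge W$, which is a Lipschitz constant of $f$. Set

$$
\delta=\frac W3,\qquad \zeta=\frac{\gamma^2W}6,\qquad \frac1p=1+\frac{\sigma_c^2+\sigma_v^2\delta^2}2.
$$

Call $X$ *far* if $\mu\|X\|\ge3G$. For any other $X$, let $k(X)$ be the smallest $k\in\{0,\dots,T\}$ such that

$$
|\langle\Omega_v,X\rangle|\le\zeta/\sqrt M\qquad\text{for all }v\notin R_k. \tag{4.6}
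$$

*The initial gap.* We have $\phi(0)\le f(0)=0$. By (4.2), the average $\bar A$ of the vectors $A_t$ has $\|\bar A\|^2\le3W^2$. Also $f(x)\ge\langle\bar A,x\rangle-\theta_J$. Hence, by (4.1),

$$
\phi^*\ge-\frac{\|\bar A\|^2}{2}\left(1+\frac1\mu\right)-\theta_J\ge-3QW^2.
$$

*Points that satisfy (2.3).* The minimizer has norm at most $G/\mu$. A far point therefore has gradient norm at least $2G$ and gap at least $2G^2/\mu$.

Every $A_t$ has the same root entry $w_J\ge W$. Writing $z=\langle\Omega_{\rm root},X\rangle$, we see that $\phi$ equals $w_Jz+\mu z^2/2$ plus a function of the orthogonal component of $X$. If $k(X)<T$, then $|z|\le\zeta$, and so

$$
\|\nabla\phi(X)\|\ge W/2,\qquad \phi(X)-\phi^*\ge QW^2/16. \tag{4.7}
$$

Thus (2.3) holds, with a universal $C_0$, at far points and at points with $k(X)<T$.

*The oracle.* At a far point, return $\mu X$. Its relative error is at most $1/2\le\kappa$. If $k(X)=T$, return the exact gradient.

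Otherwise, let $k=k(X)$, let $x$ be the restriction of $\Omega^TX$ to $R_k$, and let $u=\nabla\tilde f(x)$. Write $t^*$ for the leaf $k+1$. With a fresh Bernoulli$(p)$ variable $\xi$, return

$$
g=\mu X+\sum_{v\in R_k}u_v\Omega_v+\frac\xi p\,u_{t^*}\Omega_{t^*}.
$$

Since $u_{t^*}^2\le w_0^2\le2$, the variance is at most $2(1/p-1)$. Together with (4.7), this gives (2.1).

To bound the bias, put $\bar X=X-\Omega(\Omega^TX-x)$. Then $\|X-\bar X\|\le\zeta$ and $\|\nabla\phi(\bar X)\|\ge\|u+\mu x\|$. Lemma 4.1 and smoothness give

$$
\|\bar g-\nabla\phi(X)\|\le H+\zeta\le(1-2\gamma^2)\|\nabla\phi(X)\|+3\zeta.
$$

By (4.7), the right-hand side is at most $(1-\gamma^2)\|\nabla\phi(X)\|\le\kappa\|\nabla\phi(X)\|$.

*The number of queries.* We again use a simulator. It keeps a counter $j$, initially zero, and exposes the columns indexed by $R_j$. At a query that is not far, it presumes that all unexposed columns satisfy the inequality in (4.6). It then computes $k(X)\le j$ from the exposed columns.

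The answer requires a new column only if $k(X)=j$ and $\xi=1$. In that case the counter increases by one. For $N\le T/(8p)$, Markov's inequality shows that the counter reaches $T$ with probability at most $1/8$.

Given the simulated history, each unexposed column is uniform on the unit sphere of a subspace of dimension at least $n-M$. By Chebyshev's inequality and a union bound, some presumption fails with probability at most

$$
NM\cdot\frac{9G^2M}{\mu^2\zeta^2(n-M)}.
$$

This is at most $1/8$ for large $n$. Outside these two events, the simulator agrees with the oracle and every query satisfies (2.3).

It remains to estimate $T/(8p)$. Since $T\le Q/a^2\le Q^{3/2}$,

$$
W^2=\frac{e^{-2aJ}}{a^2}\ge\frac{Q^{-144\gamma}}{1024\gamma^2}.
$$

Inserting this into $T\ge QW^2/1030$ and $1/p=1+\frac{W^2}{18}(\sigma_v^2+\sigma_c^2/\delta^2)$ gives $T/(8p)\ge cQ^{-288\gamma}U$. ∎

## 5 Summary of Complexity Results

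By the complexity of a problem we mean the smallest worst-case expected number of queries, over all randomized algorithms, until a query meets the target. Proposition 2.2, the choices following Definition 2.3, and Theorems 3.4 and 4.2 give the following.

**Corollary 5.1.** Consider any of (P1)–(P3) for convex $L$-smooth functions, with $(Q,\delta)$ as in Table 1 and $Q$ sufficiently large. In (P3), let the bound on the initial gap be a sufficiently large constant multiple of $\epsilon$.

1. **Greedy block-coordinate oracles.** Fix $\eta\in(0,\frac12]$ and suppose that $n/s\ge C_\eta\log^4U$. The complexity with Oracle GS lies between $c_\eta Q^{-C_\eta/\log(n/s)}U$ and $C_\eta U$. If $Q\le(n/s)^q$ for a fixed $q$, it is
$$
\Theta_{\eta,q}\left(\frac ns\,Q\left(1+\frac ns\sigma_v^2+\frac ns\frac{\sigma_c^2}{\delta^2}\right)\right).
$$

2. **General oracles.** Let $0<\gamma\le1/256$, with no restriction on the dimension. The complexity with Oracle S lies between $cQ^{-300\gamma}U$ and $CU$. If also $\gamma\le1/\log Q$, it is
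$$
\Theta\left(\frac Q{1-\kappa^2}\left(1+\frac{\sigma_v^2}{1-\kappa^2}+\frac{\sigma_c^2}{(1-\kappa^2)\delta^2}\right)\right).
$$

In both cases fixed-step SGD attains the upper bound.

This answers the question of Section 1. For every exponent $b<3$ there is a fixed $\kappa<1$ for which no algorithm minimizes smooth convex functions with $O(\epsilon^{-b})$ noisy samples. The exponent $3$ from the KL analysis in [1] is therefore the best one valid for all $\kappa<1$, even under convexity. In the same way, the nonconvex exponent $4$ is the best one valid for all $\kappa<1$ when the goal is a small gradient of a convex function with a given initial gap.

## References

[1] A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[2] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

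[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[4] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[5] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

[6] S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization*, 22, 2012.

[7] S. Masiha, N. Kiyavash and P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

[8] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

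[9] A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

[10] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22, 2012.

[11] Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.

[12] H. Lu, R. M. Freund and V. Mirrokni. Accelerating greedy coordinate descent methods. *ICML*, 2018.

[13] F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. U. Stich and M. Jaggi. On matching pursuit and coordinate descent. *ICML*, 2018.

[14] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

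[16] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
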